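\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\Ropt}{R^{\rm opt}}
\newcommand{\RED}{R^{\rm E\&D}}

\title{A short proof of the collective advantage\\
in quantum learning of coherent states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver must tell the vacuum from a coherent state whose amplitude is
uncertain, and is given many copies of that state as a training set.
Sent\'is, Gu\c{t}\u{a} and Adesso computed the asymptotic excess risks of
the best collective measurement and of the best Gaussian
estimate-and-discriminate strategy, and found the former to be smaller.
We give a short proof of this result, including both exact risks and the
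optimal squeezing. The collective risk follows from a pair of orthogonal
families of vectors and one Cauchy--Schwarz inequality, without
diagonalising the global states. The other risk follows from the
expansion of a single eigenvalue. The same expansion shows that
non-Gaussian estimation does not reduce the gap, which confirms a
conjecture of those authors.
\end{abstract}

\section{Introduction}

A learning machine uses examples to make up for an incomplete description
of its task. When the examples are quantum systems, it can either measure
them and keep a classical record, or store them and measure them together
with the system to be classified. Which is better depends on the problem.
For two uniformly distributed pure qubit states, a classical record is
enough~\cite{Sentis2012}. For general qubit states, Gu\c{t}\u{a} and
Kot{\l}owski~\cite{GK} found the asymptotically best strategy based on such
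a record, by reducing classification to estimation with a quadratic loss.

For coherent states of light the comparison was made by Sent\'is,
Gu\c{t}\u{a} and Adesso~\cite{SGA}, in the context of quantum
reading~\cite{Pirandola}. They showed that a collective measurement beats
every \emph{estimate-and-discriminate} (E\&D) strategy with a Gaussian
estimation stage, and conjectured the same for non-Gaussian ones. Their
derivation expands the infinitely many eigenvalues of a two-mode operator
and sums the corrections. It then carries out separate expansions for the
E\&D error and for the error with known amplitude, and compares the
resulting risks in a plot. Zoratti \emph{et al.}~\cite{Zoratti} later
treated the related pair $\ket{\pm\alpha}$ with phase-invariant
measurements, using a symmetry that is absent here. We know of no other
derivation of the result of~\cite{SGA}, and our aim is to give a simpler
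one.

The setting is as follows. Depending on the bit it holds, a memory cell
returns the signal $\ket0$ or $\ket\alpha$, with equal probabilities. The
receiver also holds $n$ auxiliary modes in the state
$\ket\alpha^{\otimes n}$. The amplitude is localised around a known
$\alpha_0\ne0$,
\begin{equation}
\alpha=\alpha_0+\epsilon u,\qquad \epsilon=n^{-1/2},\qquad
u=u_1+iu_2\ \text{ with density }\
G(u)=\frac{e^{-|u|^2/\mu^2}}{\pi\mu^2},
\end{equation}
and a phase rotation makes $\alpha_0>0$. Let $\Pe$ be the average error
probability of a strategy, and $\Pe^*$ that of the best receiver that is
told $\alpha$. The \emph{excess risk} of the strategy is
$R=\lim_{\mu\to\infty}\lim_{n\to\infty}n(\Pe-\Pe^*)$.

There are two questions: (i) how small can $R$ be, and (ii) can an E\&D
strategy reach that value? To state the answers, put
\begin{equation}
\begin{gathered}
s=\sqrt{1-e^{-\alpha_0^2}}\in(0,1),\qquad
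\kappa=\frac{\alpha_0}{\sqrt{e^{\alpha_0^2}-1}}\in(0,1),\\
g_1=\frac{\kappa^2s^2+(1-\kappa^2)(1-s)}{4s},\qquad
g_2=\frac{\kappa^2+(1-\kappa^2)(1-s)}{4s}.
\end{gathered}
\end{equation}
The main result of~\cite{SGA} gives the excess risks of the best
collective strategy, of the E\&D strategy that uses heterodyne detection
with squeezing $r$, and of the best Gaussian E\&D strategy. They are,
respectively,
\begin{align}
\Ropt&=\frac{\kappa^2(1+s^2)}{16s},\label{Ropt}\\
\RED(r)&=\tfrac14 g_1(1+e^{-2r})+\tfrac14 g_2(1+e^{2r}),\label{Rr}\\
\RED&=\tfrac14\left(\sqrt{g_1}+\sqrt{g_2}\right)^2\;>\;\Ropt.\label{RED}
\end{align}

We prove Eq.~\eqref{Ropt} in Section~\ref{sec:col}. In
Section~\ref{sec:ed} we prove Eq.~\eqref{Rr}, minimise it, and obtain the
strict inequality. Section~\ref{sec:gen} shows that no other estimation
measurement, Gaussian or not, improves on Eq.~\eqref{RED}, and
Section~\ref{sec:disc} discusses the origin of the gap. An elementary
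one-mode calculation and the conversion to the notation of~\cite{SGA} are
in the appendices. We use the Helstrom measurement~\cite{Helstrom} and the
textbook expansion of a simple isolated eigenvalue, stated in
Appendix~\ref{app:pert}, but no result of~\cite{SGA}.

\section{Collective strategy}\label{sec:col}

Write $[\psi]=\ket\psi\bra\psi$, and let $\E$ denote the average over $u$
and over any measurement outcomes. All error terms below have bounds that
depend on $\alpha_0$ and $\mu$, but not on the measurement.

Beam splitters turn $\ket\alpha^{\otimes n}$ into $\ket{\sqrt n\alpha}$
and $n-1$ vacuum modes, which can be dropped. After we displace the
auxiliary mode by $-\sqrt n\alpha_0$ and the signal by $-\alpha_0$, the
hypotheses are $[u]\otimes[-\alpha_0]$ and $[u]\otimes[\epsilon u]$. The
two signal states differ by
\begin{equation}
A_u=[-\alpha_0]-[\epsilon u]=s_u\left([v_+]-[v_-]\right),\qquad
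s_u=\sqrt{1-e^{-|\alpha|^2}},
\end{equation}
where $v_\pm$ are orthonormal and depend on $u$. The optimal measurement
is projective~\cite{Helstrom}, so let $T$ be a projector on the two modes
that stands for the first hypothesis. Then
$\Pe(T)=\frac12-\frac12\E\tr T([u]\otimes A_u)$, while
$\Pe^*=\frac12-\frac12\E s_u$. As in~\cite{GK}, we subtract before
expanding:
\begin{equation}\label{regret}
\Pe(T)-\Pe^*=\tfrac12\,\E\, s_u\left(
\|(1-T)(\ket u\otimes v_+)\|^2+\|T(\ket u\otimes v_-)\|^2\right).
\end{equation}

This is a sum of squares, so we need $v_\pm$ only to first order. By
Appendix~\ref{app:pert}, for small $\epsilon|u|$ and up to remainders
$O(\epsilon^2|u|^2)$,
\begin{equation}\label{vpm}
v_+\simeq e_++\epsilon(\bar b\,e_-+u\,\eta_+),\qquad
v_-\simeq e_-+\epsilon(-b\,e_++u\,\eta_-),\qquad
b=\frac{\kappa}{2s}(su_1+iu_2).
\end{equation}
Here $e_\pm$ are fixed orthonormal vectors, and $\eta_\pm$ are fixed
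vectors orthogonal to both of them. We absorb the prior into
$\Omega(u)=\sqrt{G(u)}\,\ket u$ and define
\begin{equation}
\begin{aligned}
\Phi_+&=\Omega\otimes e_++\epsilon\,\bar b\,\Omega\otimes e_-
        +\epsilon\,u\Omega\otimes\eta_+,\\
\Phi_-&=\Omega\otimes e_--\epsilon\,b\,\Omega\otimes e_+
        +\epsilon\,u\Omega\otimes\eta_-,\\
L(T)&=\|(1-T)\Phi_+\|^2+\|T\Phi_-\|^2 .
\end{aligned}
\end{equation}
For such vector-valued functions of $u$, the norm and the inner product
$(\cdot\,,\cdot)$ include integration over $d^2u$.

The region $|u|>\ln n$ contributes $o(\epsilon^2)$ both to
Eq.~\eqref{regret} and to $L(T)$. On its complement, $s_u\to s$ uniformly
and the remainders in Eq.~\eqref{vpm} are $o(\epsilon)$. The triangle
inequality therefore gives, uniformly in $T$,
\begin{equation}\label{reduce}
\sqrt{\Pe(T)-\Pe^*}=(1+o(1))\sqrt{sL(T)/2}+o(\epsilon).
\end{equation}
It remains to minimise $L$.

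The receiver does not know the number $b$, so we replace it by an operator
on the auxiliary mode. Let $a=X_1+iX_2$ be the annihilation operator of
that mode, so that the quadrature $X_j$ has mean $u_j$ and variance $1/4$
in the state $\ket u$. Let $\nabla_1=\partial_1+iu_2$ and
$\nabla_2=\partial_2-iu_1$, where $\partial_j=\partial/\partial u_j$. All
our functions are smooth with Gaussian decay, so integration by parts
gives $\nabla_j^\dagger=-\nabla_j$. Differentiating
$\ket u=e^{-|u|^2/2}e^{ua^\dagger}\ket0$, we find
\begin{equation}\label{deriv}
\nabla_1\ket u=(a^\dagger-\bar u)\ket u=2(X_1-u_1)\ket u,\qquad
\nabla_2\ket u=i(a^\dagger-\bar u)\ket u=2(X_2-u_2)\ket u .
\end{equation}
Put $\lambda=2\mu^2/(2\mu^2+1)$. Since
$\partial_j\sqrt G=-u_j\sqrt G/\mu^2$, we have
\begin{equation}\label{score}
\frac\lambda2\nabla_j\Omega=(\lambda X_j-u_j)\Omega,\qquad
\|(\lambda X_j-u_j)\Omega\|^2
=\frac{\lambda^2}4+(1-\lambda)^2\frac{\mu^2}2=\frac\lambda4 .
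\end{equation}
(The observable $\lambda X_j$ is Personick's Bayesian estimator of
$u_j$~\cite{Personick}.) Now set
\[
B=\frac{\lambda\kappa}{2s}(sX_1+iX_2),\qquad
J=\frac{\lambda\kappa}{4s}(s\nabla_1+i\nabla_2),\qquad
m=\frac{\lambda\kappa^2(1+s^2)}{8s^2}.
\]
These satisfy
\begin{equation}\label{key}
J\Omega=(B-b)\Omega,\quad\
J^\dagger\Omega=(\bar b-B^\dagger)\Omega,\quad\
\|J\Omega\|^2+\|J^\dagger\Omega\|^2=m,\quad\
J\bar b-\bar bJ=m .
\end{equation}
The first three identities follow from Eq.~\eqref{score} and the
parallelogram law, and the last is the product rule. We use them to show
that $\inf_TL(T)=m\epsilon^2+O(\epsilon^3)$.

For the \emph{upper bound}, replace $b$ by $B$ in $\Phi_\pm$ and add one
second-order term:
\begin{align*}
\Psi_+&=\Omega\otimes e_++\epsilon B^\dagger\Omega\otimes e_-
        +\epsilon\,u\Omega\otimes\eta_+,\\
\Psi_-&=\Omega\otimes e_--\epsilon B\,\Omega\otimes e_+
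        +\epsilon\,u\Omega\otimes\eta_-
        -\epsilon^2\langle\eta_+|\eta_-\rangle\,
         u\,a^\dagger\Omega\otimes e_+ .
\end{align*}
Then $\langle\Psi_+(w)|\Psi_-(u)\rangle=0$ for \emph{all}
$w,u\in\mathbb C$. Indeed, the two terms containing $B$ cancel, and so do
the two terms of order $\epsilon^2$, because
$\bra wa^\dagger=\bar w\bra w$. Let $T$ project onto the closed span of
the vectors $\Psi_+(w)$. Then $(1-T)\Psi_+=T\Psi_-=0$, and
Eq.~\eqref{key} gives
\begin{equation}\label{upper}
L(T)\le\|\Phi_+-\Psi_+\|^2+\|\Phi_--\Psi_-\|^2=m\epsilon^2+O(\epsilon^3).
\end{equation}

For the \emph{lower bound}, let $T$ be any projector. It does not depend
on $u$, so it commutes with $J$ and $J^\dagger$. Hence\footnote{This step
combines two known devices: the splitting of an overlap by $T$ and $1-T$,
as in Nussbaum and Szko{\l}a~\cite{NS}, and the integration by parts
behind the van Trees inequality~\cite{GL}.}
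\[
(J\Phi_+,\Phi_-)=(J\Phi_+,T\Phi_-)+((1-T)\Phi_+,J^\dagger\Phi_-).
\]
By the definition of $\Phi_\pm$, the left-hand side is
$\epsilon\,((J\bar b-\bar bJ)\Omega,\Omega)+O(\epsilon^2)
=m\epsilon+O(\epsilon^2)$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{lower}
L(T)\ge\frac{|(J\Phi_+,\Phi_-)|^2}{\|J\Phi_+\|^2+\|J^\dagger\Phi_-\|^2}
=\frac{m^2\epsilon^2+O(\epsilon^3)}{m+O(\epsilon)}
=m\epsilon^2+O(\epsilon^3).
\end{equation}

\subsection*{Excess risk}

Eqs.~\eqref{reduce}, \eqref{upper} and \eqref{lower} show that, for every
width $\mu$ of the prior,
\begin{equation}
\lim_{n\to\infty}n\Big(\min_T\Pe(T)-\Pe^*\Big)=\frac{sm}2
=\frac{2\mu^2}{2\mu^2+1}\,\frac{\kappa^2(1+s^2)}{16s}.
\end{equation}
Letting $\mu\to\infty$ proves Eq.~\eqref{Ropt}.

\section{Estimate \& Discriminate strategy}\label{sec:ed}

Now measure the auxiliary mode with an arbitrary positive operator-valued
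measure (POVM), obtain an outcome $y$, and perform the best measurement on
the signal given $y$. Put
\[
V=A_u-A_0=[0]-[\epsilon u],\qquad \hat V=\E(V|y),\qquad
\hat u=\E(u|y),\qquad M_j=\E(u_j-\hat u_j)^2 .
\]
Given $y$, the hypotheses are still equally likely, and the two signal
states differ by $A_0+\hat V$. This operator is a pure state minus a
density operator, so it is traceless and has at most one positive
eigenvalue. Half its trace norm is therefore its largest eigenvalue, which
we denote by $\ell(A_0+\hat V)$. The same is true of $A_0+V$, and the
Helstrom formula gives
\begin{equation}\label{jensen}
\Pe-\Pe^*=\tfrac12\,\E\big(\ell(A_0+V)-\ell(A_0+\hat V)\big).
\end{equation}

The largest eigenvalue $s$ of $A_0$ is simple and isolated. By
Appendix~\ref{app:pert}, for self-adjoint $W$ with operator norm
$\|W\|\le1$,
\begin{equation}\label{ell}
\ell(A_0+W)=s+\bra{e_+}W\ket{e_+}+Q(W)+O(\|W\|^3),
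\end{equation}
where $Q$ is a bounded quadratic form. The same appendix gives
\begin{equation}\label{QH}
V=\epsilon H_u+O(\epsilon^2|u|^2),\qquad
H_u=-u\ket1\bra0-\bar u\ket0\bra1,\qquad
Q(H_u)=2g_1u_1^2+2g_2u_2^2 .
\end{equation}
Insert Eq.~\eqref{ell} into Eq.~\eqref{jensen}. The constant and linear
terms cancel, since $\E\hat V=\E V$. The remainders contribute
$O(\epsilon^3)$, since $\|V\|\le\min(1,\epsilon|u|)$ and
$\E\|\hat V\|^3\le\E\|V\|^3$. The quadratic terms combine to
$\E Q(V)-\E Q(\hat V)=\E Q(V-\hat V)$, as they do for any conditional
expectation. Finally, $V-\hat V=\epsilon H_{u-\hat u}$ up to a term of
root mean square $O(\epsilon^2)$. Thus, uniformly over all POVMs,
\begin{equation}\label{quad}
n(\Pe-\Pe^*)=g_1M_1+g_2M_2+O(\epsilon).
\end{equation}

\subsection*{Excess risk}

Heterodyne detection with squeezing $r$ along the real axis returns $u_1$
and $u_2$ with independent Gaussian noises, of variances
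$\nu_1=(1+e^{-2r})/4$ and $\nu_2=(1+e^{2r})/4$. Each $u_j$ has prior
variance $\mu^2/2$, so $M_j=(1/\nu_j+2/\mu^2)^{-1}$. This increases to
$\nu_j$ as $\mu\to\infty$, which proves Eq.~\eqref{Rr}.

Since $g_1e^{-2r}+g_2e^{2r}\ge2\sqrt{g_1g_2}$, the minimum of
Eq.~\eqref{Rr} is $\RED=\frac14(\sqrt{g_1}+\sqrt{g_2})^2$, attained at
\begin{equation}\label{ropt}
r=\tfrac14\ln(g_1/g_2).
\end{equation}
Expanding the square and subtracting Eq.~\eqref{Ropt}, we obtain
\begin{equation}\label{gap}
\RED-\Ropt=\frac{\sqrt{g_1g_2}}2+\frac{(1-\kappa^2)(1-s)}{8s}.
\end{equation}
Both terms are positive for every $\alpha_0>0$, which is the inequality in
Eq.~\eqref{RED}.

\section{General estimation measurements}\label{sec:gen}

We still have to exclude the other Gaussian measurements, and it costs no
more to exclude all POVMs. By Eq.~\eqref{quad}, this is an estimation
problem with quadratic loss, for which the optimality of generalised
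heterodyne detection is well known~\cite{YL,Holevo}. For completeness we
give the short argument of Gill and Massar~\cite{GM}, adapted to coherent
states.

First take a POVM $\{E_y\}$ with finitely many outcomes, and any estimator
$\hat u(y)$ with mean square errors $M_j$. Let $p_y=\bra uE_y\ket u$, and
let $\ket\chi=(a^\dagger-\bar u)\ket u$, which is a unit vector. By
Eq.~\eqref{deriv},
\[
(\partial_1p_y)^2+(\partial_2p_y)^2=4|\bra uE_y\ket\chi|^2
\le4p_y\bra\chi E_y\ket\chi .
\]
So the average Fisher informations $I_j=\E(\partial_j\ln p_y)^2$ satisfy
$I_1+I_2\le4$. Note that $\partial_jp_y=0$ wherever $p_y=0$. Integration
by parts gives
\[
1=\sum_y\int(\hat u_j-u_j)\,\partial_j(Gp_y)\,d^2u
 =\E\big((\hat u_j-u_j)(\partial_j\ln p_y-2u_j/\mu^2)\big).
\]
The last factor has mean square $I_j+2/\mu^2$, because
$\sum_y\partial_jp_y=0$. By Cauchy--Schwarz, $1/M_j\le I_j+2/\mu^2$, which
is the van Trees inequality. A second use of Cauchy--Schwarz gives
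\begin{equation}\label{general}
g_1M_1+g_2M_2\ge\frac{(\sqrt{g_1}+\sqrt{g_2})^2}{1/M_1+1/M_2}
\ge\frac{\mu^2}{\mu^2+1}\,\RED .
\end{equation}
For a general POVM, approximate $\hat u$ in mean square by functions of
$y$ with finitely many values. Each of these is an estimator for a finite
coarse-graining of the POVM, so the bound passes to the limit.

Since Eq.~\eqref{quad} is uniform, we may optimise the POVM separately for
each $n$ and $\mu$. Using Eq.~\eqref{general} on one side and the
heterodyne measurement~\eqref{ropt} on the other, we get
\begin{equation}
\frac{\mu^2}{\mu^2+1}\,\RED\le
\lim_{n\to\infty}n\Big(\inf_{\rm POVM}\Pe-\Pe^*\Big)\le\RED .
\end{equation}
Letting $\mu\to\infty$ completes the proof of Eq.~\eqref{RED}, both for
Gaussian E\&D strategies and for arbitrary ones.

\section{Discussion}\label{sec:disc}

We have recovered the two excess risks and the optimal squeezing
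of~\cite{SGA}, with the remainders controlled and the gap in closed form.
We have also shown that the gap is unchanged when the estimation
measurement is arbitrary, so it persists as conjectured there. We make no
claim about protocols in which the measurement of the auxiliary modes
depends on outcomes obtained from the signal.

The proof shows two sources of the collective advantage, both visible in
Eq.~\eqref{vpm}. The terms containing $b$ rotate the Helstrom vectors
within their plane. A collective receiver follows this rotation with the
operator $B$, whereas an E\&D receiver has to measure the two quadratures
in $B$ jointly, which adds noise. The terms $u\,\eta_\pm$ tilt the plane
itself. They cost a collective receiver nothing at order $1/n$, because
$a\ket u=u\ket u$, but they add $(1-\kappa^2)(1-s)/(4s)$ to each of the
weights $g_j$. The ratio $\RED/\Ropt$ tends to $1$ for weak signals. For
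strong signals both risks vanish and their ratio tends to $2$.

\appendix

\section{Perturbation theory for the signal mode}\label{app:pert}

We use the following standard fact~\cite{Kato}. Let $\gamma$ be a simple
isolated eigenvalue of a bounded self-adjoint operator $A$, with unit
eigenvector $e$. Let $S$ be the inverse of $\gamma-A$ on $e^\perp$, with
$Se=0$. For self-adjoint $W$ of small norm, $A+W$ has exactly one
eigenvalue near $\gamma$. This eigenvalue and a corresponding unit
eigenvector are
\begin{equation}\label{RS}
\gamma+\bra eW\ket e+\bra eWSW\ket e+O(\|W\|^3)
\qquad\text{and}\qquad e+SWe+O(\|W\|^2).
\end{equation}

Put $c_\pm=\sqrt{(1\pm s)/2}$. Since
$2c_+c_-=e^{-\alpha_0^2/2}=\langle-\alpha_0|0\rangle$, there are
orthonormal vectors $e_\pm$ such that
\[
\ket{-\alpha_0}=c_+e_++c_-e_-,\qquad \ket0=c_-e_++c_+e_- .
\]
Hence $A_0=s([e_+]-[e_-])$. If $\Pi=1-[e_+]-[e_-]$, the operators $S$ for
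the eigenvalues $\pm s$ are
\[
S_\pm=\pm\frac{[e_\mp]}{2s}\pm\frac{\Pi}{s}.
\]
The one-photon state satisfies $\langle0|1\rangle=0$ and
$\langle-\alpha_0|1\rangle=-\alpha_0e^{-\alpha_0^2/2}=-\kappa s$, so
\[
\ket1=\kappa(c_-e_--c_+e_+)+\eta,\qquad \eta=\Pi\ket1,\qquad
\|\eta\|^2=1-\kappa^2 .
\]

From $\ket{\epsilon u}=\ket0+\epsilon u\ket1+O(\epsilon^2|u|^2)$, which
holds for all $u$, we get $V=\epsilon H_u+O(\epsilon^2|u|^2)$. Now
$H_ue_\pm=-c_\mp u\ket1\pm\kappa c_\pm\bar u\ket0$, and therefore
\[
\bra{e_+}H_u\ket{e_-}=\kappa(c_+^2u-c_-^2\bar u)=2sb,\qquad
\Pi H_ue_\pm=-c_\mp u\,\eta .
\]
The eigenvector formula in Eq.~\eqref{RS} gives Eq.~\eqref{vpm}, with
$\eta_\pm=\mp c_\mp\eta/s$. The eigenvalue formula gives Eq.~\eqref{ell}
for small $W$, with $Q(W)=\bra{e_+}WS_+W\ket{e_+}$. It extends to
$\|W\|\le1$ with a larger constant, since all its terms are bounded there.
Finally,
\[
Q(H_u)=2s|b|^2+\frac{c_-^2}{s}(1-\kappa^2)|u|^2=2g_1u_1^2+2g_2u_2^2,
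\]
which completes the proof of Eq.~\eqref{QH}.

\section{Explicit form of the excess risks}

Here we check our formulas against those of~\cite{SGA}, using the equation
numbers of its arXiv version. Substituting for $s$ and $\kappa$ in
Eq.~\eqref{Ropt} gives
\[
\Ropt=\frac{\alpha_0^2\,e^{-\alpha_0^2/2}\,(2e^{\alpha_0^2}-1)}
{16\,(e^{\alpha_0^2}-1)^{3/2}},
\]
which is Eq.~(20) there. Next, let
$K=4se^{\alpha_0^2}(e^{\alpha_0^2}-1)$. Then $K(g_2-g_1)=\alpha_0^2$ and
$K(g_1+g_2)=-f$, where
\[
f=2e^{\alpha_0^2}(e^{\alpha_0^2}-1)(s-1)
  +\alpha_0^2(1-2se^{\alpha_0^2}).
\]
Our Eqs.~\eqref{Rr} and \eqref{ropt} become
\[
\RED(r)=\frac{-2f\cosh^2r+\alpha_0^2\sinh2r}{4K},\qquad
r=\frac14\ln\frac{f+\alpha_0^2}{f-\alpha_0^2},
\]
which are Eqs.~(C.6) and (39) there.

\end{document}
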